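\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dom}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Kramers' Law Can Fail for Neural Fields with Lipschitz Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

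\begin{document}
\maketitle

\begin{abstract}
We study the mean transition time of a bistable Amari-type neural field with Lipschitz gain
and additive trace-class noise of amplitude $\epsilon$. Kuehn and Riedler expected a Kramers'
law for such fields and asked how its prefactor depends on the eigenvalues $\lambda_i^2$ of
the noise covariance. Suppose that the field is dissipative, that its two stable states are
separated by a single hyperbolic saddle, and that the noise acts on the unstable direction
and can induce a transition. We prove that the logarithm of the prefactor is
$O(\Phi(\epsilon))$ for an explicit function $\Phi$ of the eigenvalues. We then show that this
order is attained, with positive sign, by two threshold-linear layers with subcritical lateral
excitation and sufficiently strong global mutual inhibition. The layers may be driven by
independent copies of any translation-invariant trace-class noise that acts on the constant
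mode. The function $\Phi$ has order $\epsilon^{-2/3}$ if $\sum\lambda_i<\infty$ and order
$\epsilon^{-2/(2\sigma+1)}$ if $\lambda_i\asymp i^{-\sigma}$ with $1/2<\sigma<1$. The prefactor
of this model is therefore a stretched exponential, and Kramers' law fails. The reason is that
every optimal transition path slides along the firing threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural field equations go back to Wilson and Cowan \cite{WilsonCowan} and to Amari
\cite{Amari}. They describe the coarse-grained activity of a sheet of neurons, and they often
have several stable stationary states. Noise makes the field switch between these states, and
such switches are a standard explanation of perceptual rivalry \cite{MRR}. The basic quantity
is the mean of the waiting time $\tau$ for a switch. For a non-degenerate finite-dimensional
gradient system with noise amplitude $\epsilon$ it obeys Kramers' law \cite{Kramers,BEGK}
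\begin{equation}
\label{eq:kramers}
\E\tau\sim C\,\e^{\bar Z/\epsilon^2}\qquad\text{as }\epsilon\to0,
\end{equation}
where $\bar Z$ is the barrier of Freidlin--Wentzell theory \cite{FW}.

Kuehn and Riedler \cite{KR} took up this problem for the field
\begin{equation}
\label{eq:intro}
dU_t(x)=\Bigl[-\alpha U_t(x)+\int_\dom w(x,y)f(U_t(y))\,dy\Bigr]dt+\epsilon\,dW_t(x)
\end{equation}
with a Lipschitz gain $f$, a symmetric kernel $w$ and a trace-class $Q$-Wiener process $W$.
They studied its large deviations and Galerkin approximations and explained why the known
proofs of \eqref{eq:kramers} do not carry over. They nevertheless expected such a law when two
stable states are separated by a saddle, and they asked how the prefactor depends on the
eigenvalues of $Q$ \cite[Sec.~10]{KR}.

We briefly review what is known. Kuehn and T\"olle \cite{KT} found a gradient structure for
\eqref{eq:intro} in a nonlocal Hilbert space when the kernel is definite. Sharp asymptotics
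for infinite-dimensional gradient systems are due to Berglund and Gentz \cite{BG}, Barret
\cite{Barret}, and Brooks and Di Ges\`u \cite{BdG}. For irreversible diffusions in finite
dimensions, Bouchet and Reygner \cite{BR} derived the prefactor formally. Lee and Seo
\cite{LS} proved the formula when the Gibbs measure remains invariant, and Nectoux
\cite{Nectoux} recently proved it for smooth drifts that split orthogonally into a gradient
and a remainder. In these results the prefactor is a constant or, in degenerate cases, a power
of $\epsilon$. Anomalous powers were also predicted by Maier and Stein \cite{MS}. Reimann and
Lootens \cite{RL} found prefactors that vary faster than any power, but for maps with
non-Gaussian noise. For spatially extended systems without a gradient structure, the
exit-time results known to us concern the exponential scale; see, e.g., \cite{SS,MacLaurin}.
\medskip

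In this paper we show that \eqref{eq:kramers} is false under the standing hypotheses of
\cite{KR}, and we determine how large the discrepancy can be. Let $\lambda_i^2$ be the
eigenvalues of $Q$ and let $\Phi=\Phi(\epsilon)>0$ solve
\begin{equation}
\label{eq:Phi}
\Phi=\sum_i\min\Bigl\{\frac{\lambda_i}{\epsilon\sqrt\Phi},\,
\frac{\lambda_i^2}{\epsilon^2\Phi}\Bigr\}.
\end{equation}
Theorem \ref{thm:general} states that $\ln\E\tau=\bar Z/\epsilon^2+O(\Phi)$ for every
dissipative field with two stable states and one hyperbolic saddle between them, under a
non-degeneracy condition on the noise that holds whenever $Q$ is injective. Theorem
\ref{thm:main} concerns two threshold-linear layers with subcritical lateral excitation,
global mutual inhibition, and independent translation-invariant noises of the same law that
act on the constant mode. If the inhibition is strong enough, then
\[
c\,\Phi(\epsilon)\le\ln\E\tau-\frac{\bar Z}{\epsilon^2}\le C\,\Phi(\epsilon)
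\]
with $c>0$. Thus the prefactor is a stretched exponential whose exponent is set by the decay
of the eigenvalues. Every exponent in $[2/3,1)$ occurs. The exponent $2/3$ occurs already for
a planar stochastic differential equation with non-degenerate additive noise. Neither theorem
assumes that the optimal path is unique or non-degenerate. We determine the order of the
correction but not its leading constant, and our counterexample says nothing against Kramers'
law for smooth gains.

The mechanism is as follows. To release the suppressed layer, the noise has to silence the
dominant layer for some time. Pushing the dominant layer below the firing threshold is costly
and has no further effect, so the optimal path holds it exactly at the threshold. Deviations
to either side then have a cost that is linear, not quadratic, in their size. The Gaussian
determinant that usually gives the prefactor is replaced by a small ball probability.

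The exponent $2/3$ is familiar from Brownian motion pressed against a curved barrier
\cite{FS}. Our proof also borrows two ideas from elsewhere: the link between small ball
probabilities and metric entropy \cite{KL}, and the decomposition of a conditioned measure into
a small number of concentrated pieces, as in nonlinear large deviations \cite{CD,Eldan}.
\medskip

The paper is organized as follows. Section \ref{sec:model} introduces the models and Section
\ref{sec:results} states the results. In Section \ref{sec:control} we study the controlled
dynamics, and in Section \ref{sec:reduction} we bound $\E\tau$ in terms of the probability of
one successful attempt. The general bound is proved in Section \ref{sec:general}. Section
\ref{sec:paths} shows that the optimal paths of the two-layer model slide along the threshold,
and Section \ref{sec:fluct} estimates the resulting cost. Section \ref{sec:outlook} lists open
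problems. A lemma on the dynamics near the saddle is proved in the appendix.

\section{Bistable Amari-Type Models}
\label{sec:model}

Let $\dom\subset\R^d$ be bounded and closed, and let $H=L^2(\dom)$ have norm $\|\cdot\|$ and
inner product $\langle\cdot,\cdot\rangle$. We write $B(u,r)$ for closed balls in $H$ and
$x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive constants that do not depend on
$\epsilon$ and may change from line to line. After rescaling time we have $\alpha=1$, and
\eqref{eq:intro} becomes
\begin{equation}
\label{eq:amari}
dU_t=[-U_t+KF(U_t)]\,dt+\epsilon\,dW_t,
\end{equation}
where $F(u)=f\circ u$ and $K$ is the integral operator with kernel $w$. As in \cite{KR} we
assume that
\begin{itemize}
\item[(H1)] $f$ is globally Lipschitz continuous;
\item[(H2)] $K$ is compact and self-adjoint on $H$;
\item[(H3)] $W$ is a $Q$-Wiener process and $Q$ is of trace class.
\end{itemize}
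The eigenvalues of $Q$, repeated according to multiplicity, are $\lambda_i^2$ with
$\lambda_i\ge0$.

Given a locally bounded measurable path $z$ in $H$, we call $U=Y+z$ a \emph{$z$-solution} if
\begin{equation}
\label{eq:Y}
\dot Y=-Y+KF(Y+z).
\end{equation}
The letter $Y$ will always stand for $U-z$. Extend $W$ to negative times and let
$O_t=\int_{-\infty}^t\e^{-(t-s)}dW_s$ be the stationary Ornstein--Uhlenbeck process. The
solutions of \eqref{eq:amari} are the $\epsilon O$-solutions.

The next two assumptions describe the bistable configuration.
\begin{itemize}
\item[(B1)] Every $z$-solution satisfies
$\|Y_t\|\le C\bigl(1+\e^{-c(t-s)}\|Y_s\|+\sup_{[s,t]}\|z\|\bigr)$ for $s\le t$.
\item[(B2)] For $\epsilon=0$ there are exactly three equilibria $u^*_-,u^*_0,u^*_+$, and every
solution converges to one of them. For each equilibrium $u^*$ and almost every $x$, the gain
is $C^1$ near $u^*(x)$. The linearizations $A=-1+Kf'(u^*)$ have their spectra in the open
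left half-plane, except for one algebraically simple eigenvalue $\mu>0$ at $u^*_0$. The two
branches of the unstable manifold of $u^*_0$ converge to $u^*_-$ and to $u^*_+$.
\end{itemize}
Condition (B1) is automatic for bounded $f$. Let $A_0$ be the linearization at $u_0^*$ and let
$\psi\ne0$ satisfy $A_0^*\psi=\mu\psi$. We choose its sign so that the branch leading to
$u^*_+$ starts in the half-space $\langle\psi,u-u_0^*\rangle>0$.

Fix a closed ball $\cD_+$ around $u^*_+$ that lies in its basin of attraction. Let $\tau$ be
the first time at which the solution of \eqref{eq:amari} with $U_0=u^*_-$ enters $\cD_+$. The
barrier is
\[
\bar Z=\inf\Bigl\{\frac12\int_0^T\|v_t\|^2dt:\
\dot y=-y+KF(y)+Q^{1/2}v,\ y_0=u^*_-,\ y_T\in\cD_+,\ T>0\Bigr\}.
\]
We finally assume that
\begin{itemize}
\item[(B3)] $Q\psi\neq0$ and $\bar Z<\infty$.
\end{itemize}
This holds if $Q$ is injective, since $Q^{1/2}$ then has dense range.
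\medskip

Our main example consists of two layers on the torus $\T^d=\R^d/\Z^d$. For a function $u$ on
$\T^d$ we write $\bar u=\int u\,dx$ and $\tilde u=u-\bar u$. The \emph{competition model} is
\begin{equation}
\label{eq:comp}
\begin{aligned}
da&=\bigl[-a+1+J*a_+-\beta\,\overline{b_+}\,\bigr]dt+\epsilon\,dW^1,\\
db&=\bigl[-b+1+J*b_+-\beta\,\overline{a_+}\,\bigr]dt+\epsilon\,dW^2 .
\end{aligned}
\end{equation}
Each layer receives a constant input, excites itself through $J$ and inhibits the other layer
with strength $\beta$. We assume that
\begin{itemize}
\item[(C1)] $J\in L^2(\T^d)$ is even and non-negative, and $j:=\int J\,dx<1$;
\item[(C2)] $W^1$ and $W^2$ are independent $Q_0$-Wiener processes, where $Q_0$ is of trace
class, commutes with translations and satisfies $Q_01=1$.
\end{itemize}
The condition $Q_01=1$ only requires the noise to act on the constant mode, because the
normalization can be absorbed into $\epsilon$. We put $\iota=1-j$.

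System \eqref{eq:comp} has the form \eqref{eq:amari}. Indeed, let $\dom$ consist of two
disjoint unit cubes, and put $U=(a-1,b-1)$, $f(u)=(u+1)_+$ and $Q=Q_0\oplus Q_0$. Let $w(x,y)$
equal $J(x-y)$ within a layer and $-\beta$ between the layers. Then (H1)--(H3) hold. We always
describe the states of this model by $(a,b)$.

\begin{lemma}
\label{lem:bistable}
If $\beta>\iota$, the competition model satisfies (B1)--(B3) with $\mu=\beta-\iota$,
$\psi=Q\psi=(-1,1)$ and
\[
u^*_-=\Bigl(\frac1\iota,\,1-\frac\beta\iota\Bigr),\qquad
u^*_0=\Bigl(\frac1{\iota+\beta},\frac1{\iota+\beta}\Bigr),\qquad
u^*_+=\Bigl(1-\frac\beta\iota,\,\frac1\iota\Bigr).
\]
\end{lemma}

\begin{proof}
Convolution with $J$ has norm $j$, and taking positive parts does not increase the variance of
a function. The inhibitory terms are non-positive and constant in $x$. Hence each component of
a solution of \eqref{eq:Y} satisfies
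\[
\tfrac{d}{dt}\|\tilde Y^i\|\le-\iota\|\tilde Y^i\|+\|z\|,\qquad
\tfrac{d}{dt}\bar Y^i\le-\bar Y^i+j(\bar Y^i)_++C(1+\|\tilde Y^i\|+\|z\|).
\]
So $\|\tilde Y^i\|$ and $(\bar Y^i)_+$ obey a bound as in (B1). The same is then true of
$\|F(U)\|$, and therefore of $\|Y\|$.

The first inequality also shows that equilibria are constant in $x$, and solving the planar
system gives the three listed states. The operator $A_0=-1+K$ has the eigenvalue $\beta-\iota$
on $(-1,1)$ and is at most $-\iota$ on the orthogonal complement. At $u^*_\pm$ the
linearization is triangular with diagonal blocks $-1+J*$ and $-1$.

With $F=(a_+,b_+)$, the usual energy $\frac12\langle F,F-KF\rangle-\langle1,F\rangle$ of a
symmetric threshold-linear network (cf.~\cite{HSS}) has derivative $-\|\dot F\|^2$ along
deterministic solutions. Orbits are relatively compact, by (B1) and (H2). On an orbit in an
$\omega$-limit set $F$ is constant, and this forces a bounded entire orbit to be an
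equilibrium. Thus every solution converges. The two branches of the unstable manifold lie in
the plane of constants, on opposite sides of the invariant line $a=b$. They cannot return to
$u_0^*$ because the energy decreases. This proves (B2). Finally, (B3) holds because the noise
is non-degenerate in the plane of constants.
\end{proof}

\section{Transition Times and Kramers' Law}
\label{sec:results}

The right-hand side of \eqref{eq:Phi} is continuous and decreasing in $\Phi$, so
$\Phi(\epsilon)$ is well defined. We can now state our two results.

\begin{theorem}
\label{thm:general}
Assume (H1)--(H3) and (B1)--(B3). Then there is a constant $C$ such that, for all sufficiently
small $\epsilon$,
\[
\Bigl|\ln\E\tau-\frac{\bar Z}{\epsilon^2}\Bigr|\le C\,\Phi(\epsilon).
\]
\end{theorem}

\begin{theorem}
\label{thm:main}
Consider the competition model under (C1) and (C2). There is a number $\beta_0$, depending only
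on $j$ and $\tr Q_0$, such that for every $\beta\ge\beta_0$ there are constants $0<c<C$ with
\[
\exp\Bigl(\frac{\bar Z}{\epsilon^2}+c\,\Phi(\epsilon)\Bigr)\le\E\tau\le
\exp\Bigl(\frac{\bar Z}{\epsilon^2}+C\,\Phi(\epsilon)\Bigr)
\]
for all sufficiently small $\epsilon$.
\end{theorem}

The constants $c$ and $C$ depend on the model, including $Q$. To evaluate $\Phi$, put
\begin{equation}
\label{eq:S}
\Lambda(s)=\sum_i\min\{s\lambda_i,s^2\lambda_i^2\},\qquad S=\frac1{\epsilon\sqrt\Phi},
\qquad\text{so that}\qquad\Phi=\Lambda(S)=\frac1{\epsilon^2S^2}.
\end{equation}
As $s\to\infty$ we have $\Lambda(s)\ge cs$, and $\Lambda(s)=o(s^2)$ by dominated convergence.
Consequently
\[
c\,\epsilon^{-2/3}\le\Phi(\epsilon)=o(\epsilon^{-1}).
\]
In Theorem \ref{thm:main} the prefactor $\e^{-\bar Z/\epsilon^2}\E\tau$ thus grows faster than
every power of $1/\epsilon$. Computing $\Lambda$ gives, more precisely,
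\[
\Phi(\epsilon)\asymp
\begin{cases}
\epsilon^{-2/3}&\text{if }\sum_i\lambda_i<\infty,\\
\epsilon^{-2/3}|\ln\epsilon|^{2/3}&\text{if }\lambda_i\asymp i^{-1},\\
\epsilon^{-2/(2\sigma+1)}&\text{if }\lambda_i\asymp i^{-\sigma},\ 1/2<\sigma<1.
\end{cases}
\]

\begin{example}
Noise with a periodized Gaussian correlation function falls into the first case. For the
periodized exponential correlation function one has $\lambda_i\asymp i^{-(d+1)/(2d)}$. On a
ring this is the second case. On a two-dimensional sheet it gives
$\Phi\asymp\epsilon^{-4/5}$.
\end{example}

\begin{example}
\label{ex:planar}
Let $J=0$ and let $Q_0$ be the projection onto the constants. Then $Q$ is a multiple of $K^2$,
which is the noise obtained in \cite[Sec.~3]{KR} by perturbing the gain. The model reduces to
the planar winner-take-all system
\[
da=(1-a-\beta b_+)\,dt+\epsilon\,dW^1,\qquad db=(1-b-\beta a_+)\,dt+\epsilon\,dW^2
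\]
with independent scalar Brownian motions. Its drift is globally Lipschitz and is affine near
each of the three hyperbolic equilibria. Nevertheless
$\ln\E\tau-\bar Z/\epsilon^2\asymp\epsilon^{-2/3}$ for all large $\beta$.
\end{example}

\begin{remark}
Truncate \eqref{eq:comp} to a finite-dimensional translation-invariant space of trigonometric
polynomials that contains the constants. The proof of Lemma \ref{lem:bistable} applies
unchanged. By Theorem \ref{thm:general}, the logarithm of the prefactor of this Galerkin
system, relative to its own barrier, is $O(\epsilon^{-2/3})$. If $\sum\lambda_i=\infty$, then
$\epsilon^{2/3}\Phi\to\infty$. In that case, for $\beta\ge\beta_0$, no fixed Galerkin system
reproduces even the order of the logarithm of the prefactor.
\end{remark}

\section{Controlled Dynamics}
\label{sec:control}

In Sections \ref{sec:control}--\ref{sec:general} we assume (H1)--(H3) and (B1)--(B3). Write
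$(\cR d)_t=\int_{-\infty}^t\e^{-(t-s)}d_s\,ds$. The Cameron--Martin space of $O$ is
\[
\cH=\{k=\cR Q^{1/2}v:\ v\in L^2(\R,H)\}.
\]
Its norm $|k|$ is the least $L^2$-norm of such a $v$, and its inner product is denoted by
$(\cdot,\cdot)$. A $k$-solution is a solution of the control system with control $v$. By
Sobolev's inequality,
\begin{equation}
\label{eq:sobolev}
\sum_{n\in\Z}\ \sup_{t\in[n,n+1]}\|k_t\|^2\le C|k|^2 .
\end{equation}
Since $Q^{1/2}$ is compact, weak convergence in $\cH$ implies locally uniform convergence.

At an equilibrium $u^*$, consider the remainder $KF(u)-KF(u^*)-Kf'(u^*)(u-u^*)$. Its increment
between $u$ and $u'$ is $K(\chi\,(u-u'))$, where the function $\chi$ is uniformly bounded and
tends to zero in measure as $u,u'\to u^*$. By (H2) the operator norm of $K\chi$, which equals
that of $\chi K$, tends to zero. So the Lipschitz constant of the remainder on $B(u^*,r)$
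tends to zero with $r$. Composing the remainder with the radial retraction onto this ball, we
obtain maps $\cN_-,\cN_0:H\to H$. They agree with $KF$ on $B(u^*_-,r)$ and $B(u^*_0,r)$,
respectively, and are affine up to a term with small global Lipschitz constant.

Fix $\kappa\in(0,1)$ such that the spectra in (B2) are at distance more than $3\kappa$ from the
imaginary axis, and then fix a small $r$. In particular $B(u^*_-,r)$ lies in the basin of
$u^*_-$. In a suitable equivalent Hilbert norm the linearization at $u^*_-$ contracts at rate
$3\kappa$. Therefore solutions of $\dot Y=-Y+\cN_-(Y+z)$ satisfy
\begin{equation}
\label{eq:contract}
\|Y_t-Y'_t\|\le C\e^{-2\kappa(t-t_0)}\|Y_{t_0}-Y'_{t_0}\|
+C\int_{t_0}^t\e^{-2\kappa(t-s)}\|z_s-z'_s\|\,ds .
\end{equation}
Let $\cD_-\subset B(u^*_-,r/2)$ be a closed ball around $u^*_-$ in that norm. There is an
$\eta_0\in(0,r/2)$ such that a solution $Y$ of \eqref{eq:Y} cannot leave $\cD_-$ while
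$\|z\|\le\eta_0$. By \eqref{eq:contract}, for every $k\in\cH$ there is exactly one $k$-solution
$\phi^k$ on $\R$ that tends to $u^*_-$ as $t\to-\infty$, and $\phi^k_t$ is continuous in $k$.

Near the saddle we measure how much of the control $k^\circ=\cR(Q\psi\one_{[0,1]})$ has to be
removed to keep a solution from leaving. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:saddle}
For $y\in H$ and $z\in L^1(\R_+,\e^{-\kappa t}dt;H)$ there are a unique number $g=g(y,z)$ and a
unique path $X$ in the same $L^1$-space with
\[
\dot X=-X+\cN_0(X+z)-g\,Q\psi\one_{[0,1]},\qquad X_0=y .
\]
They satisfy $g(y,z+\delta k^\circ)=g(y,z)+\delta$ and
\[
\e^{-2\kappa t}|g-g'|+\|X_t-X'_t\|\le C\e^{-2\kappa t}\|y-y'\|
+C\int_0^\infty\e^{-2\kappa|t-s|}\|z_s-z'_s\|\,ds .
\]
Moreover, there is an $\eta_1>0$ with the following property. Let $\|y-u^*_0\|\le\eta_1$ and
$\sup\|z\|\le\eta_1$, and let $U=Y+z$ be the $z$-solution with $Y_0=y$. Then $X+z$ stays in
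$B(u^*_0,r/2)$, and
\begin{itemize}
\item if $g=0$, then $Y=X$;
\item if $g>0$, then $U$ enters $\cD_+$ before time $C(1+|\ln g|)$;
\item if $g<0$, then $Y$ enters $\cD_-$ before time $C(1+|\ln|g||)$, and $U$ has not entered
$\cD_+$ by then.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:cost}
Let $k\in\cH$. If $\phi^k$ meets the basin of $u^*_+$, then $\frac12|k|^2>\bar Z$. Otherwise
$\phi^k$ converges to $u^*_-$ or to $u^*_0$ as $t\to\infty$, and in the latter case
$\frac12|k|^2\ge\bar Z$.
\end{lemma}

\begin{proof}
Suppose that $\phi^k$ meets the basin, which is open. By \eqref{eq:contract}, so does the
$k$-solution that starts from $u^*_-$ at a sufficiently early time. Switching the control off
at that moment gives $\frac12|k|^2\ge\bar Z$. The same applies to $(1-\delta)k$ for small
$\delta>0$, so the inequality is strict.

Otherwise, note that $\phi^k$ has relatively compact range, by (B1) and (H2), and that
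$k_t\to0$. The limit points of $\phi^k$ at $+\infty$ form a compact set that is forward
invariant under the deterministic flow. This set therefore contains $u^*_-$ or $u^*_0$. If it
contains $u^*_-$, then $\phi^k\to u^*_-$ by \eqref{eq:contract}. If not, we apply Lemma
\ref{lem:saddle} at a late time at which $\phi^k$ is very close to $u^*_0$. Both $g>0$ and
$g<0$ are excluded, so $Y=X\to u^*_0$. Adding an arbitrarily small positive multiple of the
corresponding translate of $k^\circ$ makes $g$ positive. The first part now gives
$\frac12|k|^2\ge\bar Z$.
\end{proof}

We call $h\in\cH$ \emph{optimal} if $\frac12|h|^2=\bar Z$ and $\phi^h\to u^*_0$ as $t\to\infty$.
The set of optimal elements is denoted by $\cM$.

A path $z$ is \emph{quiet} on an interval if $\|z\|\le\eta_0$ there, and an integer $n$ is
\emph{loud} if $z$ is not quiet on $[n,n+1]$. We say that $z$ is \emph{$\eta$-regular} on an
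interval if there it is uniformly within $\eta$ of some $k\in\cH$ with
$\frac12|k|^2\le\bar Z+\eta$. For $\eta\le\eta_0/2$, inequality \eqref{eq:sobolev} bounds the
number of loud integers in such an interval by a constant $n_*$.

\begin{lemma}
\label{lem:compact}
The set $\cM$ is not empty. For any radii $\rho(h)>0$, $h\in\cM$, there are
$\eta\in(0,\eta_0/2]$, $T_0>0$ and a finite set $\cM_0\subset\cM$ with the following property.
Let $z$ be $\eta$-regular on $\R$ and quiet on $[s,s+T_0]$, and let $U=Y+z$ be a $z$-solution
on $[s,\infty)$ with $Y_s\in\cD_-$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $\sup_t\|z_{n+t}-h_t\|<\rho(h)$ for some $n\in\Z$ and some $h\in\cM_0$;
\item[(b)] $U$ never enters $\cD_+$, and $Y_t\in\cD_-$ whenever $t\ge s+T_0$ and $z$ is quiet
on $[t-T_0,t]$.
\end{itemize}
\end{lemma}

\begin{proof}
By separability, $\cM$ is covered by the open uniform balls of radius $\rho(h)$ around at most
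countably many of its elements. Suppose that for each large $\nu$ the property fails with
$\eta=1/\nu$, with $T_0=\nu$ and with the first $\nu$ of these elements. Let
$z^\nu,k^\nu,s_\nu,U^\nu$ be the corresponding data. Along a subsequence, the loud integers
after $s_\nu$ form a fixed number of clusters of bounded diameter, whose distances from each
other and from $s_\nu$ tend to infinity.

Let $n_\nu$ be the first integer of the first cluster. Then $Y^\nu\in\cD_-$ on $[s_\nu,n_\nu]$.
Along a further subsequence $k^\nu_{n_\nu+\cdot}$ converges weakly to some $h$ with
$\frac12|h|^2\le\bar Z$. By \eqref{eq:contract} and Gronwall's inequality,
$U^\nu_{n_\nu+\cdot}\to\phi^h$ locally uniformly. By Lemma \ref{lem:cost}, $\phi^h$ avoids
$\cD_+$ and converges to $u^*_0$ or to $u^*_-$.

In the first case $h\in\cM$ and the norms $|k^\nu|$ converge to $|h|$. The convergence is then
strong, hence uniform on $\R$, and (a) holds for large $\nu$. This is a contradiction.

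In the second case, for large $\nu$, the path $Y^\nu$ is back in $\cD_-$ at a bounded time
after the cluster, and $U^\nu$ has not entered $\cD_+$. It stays in $\cD_-$ until the next
cluster, where we repeat the argument. After the last cluster we conclude that (b) holds for
large $\nu$, which is again a contradiction.

Finally, (b) fails for almost minimizing controls in the definition of $\bar Z$. Hence
$\cM\ne\emptyset$.
\end{proof}

\section{Reduction to a Single Attempt}
\label{sec:reduction}

We shall use the following standard facts \cite{Bogachev} about a centred Gaussian vector $\xi$
in a separable Banach space, with Cameron--Martin norm $|\cdot|$.
\begin{itemize}
\item[(G1)] The law of $\xi+k$ has density $\exp(\hat k-\frac12|k|^2)$ with respect to the law
of $\xi$, where $\hat k$ is the measurable linear extension of $(k,\cdot)$. In particular
$\P(\xi\in k+\Gamma)\ge\e^{-|k|^2/2}\,\P(\xi\in\Gamma)$ for symmetric Borel sets $\Gamma$.
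\item[(G2)] If $\P(\xi\in\Gamma)\ge\frac12$, then
$\P(\xi\notin\Gamma+\{|k|\le t\})\le\e^{-t^2/2}$. If $\Psi$ is continuous and
$|\Psi(x+k)-\Psi(x)|\le L|k|$ for all $x$ and $k$, then
$\E\e^{\Psi(\xi)}\le\exp(\E\Psi(\xi)+L^2/2)$.
\item[(G3)] If $\xi'$ is centred Gaussian and its covariance is dominated by that of $\xi$,
then $\P(\xi\in\Gamma)\le\P(\xi'\in\Gamma)$ for closed symmetric convex sets $\Gamma$.
\end{itemize}

Let $m(dt)=\e^{-\kappa|t|}dt$, $\cX=L^2(m;H)$ and $\cX_1=L^1(m;H)$. For each $h\in\cM$ we fix a
time $T=T(h)$ so large that $\|h_t\|\le\frac12\min\{\eta_0,\eta_1\}$ for $|t|\ge T$, that
$\phi^h_t-h_t\in\cD_-$ for $t\le-T$, and that $\|\phi^h_T-h_T-u^*_0\|\le\eta_1/2$. Any
sufficiently large $T$ will do. From now on constants may depend on $h$. Put
\[
k^*=k^\circ_{\cdot-T},\qquad
\cN_t=\cN_-\ \text{ for }t<-T,\qquad\cN_t=KF\ \text{ for }|t|\le T,\qquad
\cN_t=\cN_0\ \text{ for }t>T .
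\]
By \eqref{eq:contract} and Lemma \ref{lem:saddle}, for every $z\in\cX_1$ there are a unique
number $G(z)$ and a unique path $X\in\cX_1$ with
\begin{equation}
\label{eq:GV}
\dot X=-X+\cN_t(X+z)-G(z)\,Q\psi\one_{[T,T+1]}\qquad\text{on }\R .
\end{equation}
We put $V(z)=X+z$. The same two results, together with Gronwall's inequality on $[-T,T]$, give
\begin{equation}
\label{eq:lip}
\e^{-2\kappa|t|}|G(z)-G(z')|+\|X_t-X'_t\|\le C\int_\R\e^{-2\kappa|t-s|}\|z_s-z'_s\|\,ds .
\end{equation}
Thus $G$ is Lipschitz on $\cX_1$, and hence on $\cX$. The map $V$ is Lipschitz for the norm of
$\cX_1$, for the norm of $\cX$ and for the uniform norm. Moreover
$G(z+\delta k^*)=G(z)+\delta$. Since $\phi^h$ neither enters $\cD_+$ nor returns to $u_-^*$,
Lemma \ref{lem:saddle} shows that $G(h)=0$ and $V(h)=\phi^h$. It also follows that
\begin{equation}
\label{eq:tube}
\cN_t=KF\quad\text{on }B(\phi^h_t,r/4)\qquad\text{for all }t\in\R.
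\end{equation}

\begin{lemma}
\label{lem:local}
Let $h\in\cM$.
\begin{itemize}
\item[(a)] If $z$ is sufficiently close to $h$ in the uniform norm and $z_t\to0$ as
$|t|\to\infty$, then $V(z)$ is a $(z-G(z)k^*)$-solution that connects $u^*_-$ to $u^*_0$.
\item[(b)] There is a $\rho_0>0$ such that $\frac12|k|^2\ge\bar Z-C\,G(k)_-$ whenever
$|k-h|\le\rho_0$.
\item[(c)] We have $(h,k^*)>0$, and $|(h,k)|\le C\|k\|_\cX$ for all $k\in\cH$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:lip} and \eqref{eq:tube}. Let $k$ be close to $h$ and let
$\delta>G(k)_-$ be small. The path $\phi^{k+\delta k^*}$ agrees with $V(k+\delta k^*)$ up to
time $T$, and it enters $\cD_+$ by Lemma \ref{lem:saddle}. Lemma \ref{lem:cost} gives
$\frac12|k+G(k)_-k^*|^2\ge\bar Z$, which implies (b). Applying this inequality to $h+\delta k$,
with arbitrary $k$ and $\delta\downarrow0$, we get
\[
\delta\,(h,k)+(h,k^*)\,G(h+\delta k)_-\ge-O(\delta^2).
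\]
Since $G(h+\delta k)_-\le C\delta\|k\|_\cX$, the bound in (c) follows. The choice $k=-h$ shows
that $(h,k^*)>0$.
\end{proof}

Put $M=\lceil1/\epsilon\rceil$. By Fernique's theorem and stationarity, for every fixed
$L\ge1$ and all $\delta>0$,
\begin{equation}
\label{eq:fernique}
\P\Bigl(\sup_{|t|\le LM}\|\epsilon O_t\|>\delta\Bigr)\le CM\e^{-c\delta^2/\epsilon^2},\qquad
\P\bigl(\|\epsilon O\one_{|t|>M}\|_\cX>\epsilon^3/2\bigr)\le2\exp(-c\epsilon^4\e^{\kappa M}).
\end{equation}
The next lemma says that the sign of $G$ decides whether an attempt succeeds.

\begin{lemma}
\label{lem:decide}
Let $h\in\cM$, let $\rho'>0$ be sufficiently small, and then let $\epsilon$ be sufficiently
small. Suppose that
\begin{equation}
\label{eq:close}
\sup_{|t|\le M}\|z_t-h_t\|\le\rho',\qquad\|z\one_{|t|>M}\|_\cX\le\epsilon^3,
\end{equation}
and that $U=Y+z$ is a $z$-solution with $Y_{-M}\in\cD_-$. If $G(z)\ge\epsilon^2$, then $U$
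enters $\cD_+$ before time $M$. If $G(z)\le-\epsilon^2$, then $U$ avoids $\cD_+$ on $[-M,M]$
and $Y_M\in\cD_-$.
\end{lemma}

\begin{proof}
Replacing $z$ by $z\one_{|t|\le M}$ changes $G$ by $O(\epsilon^3)$ and does not affect $U$ on
$[-M,M]$. The new path is quiet for $|t|\ge T$. So $Y$ stays in $\cD_-$ until time $-T$, and by
\eqref{eq:contract} it differs on $[-T,T]$ from the path $X$ in \eqref{eq:GV} by
$O(\e^{-2\kappa M})$. In particular $U$ is close to $\phi^h$ on $[-T,T]$, and
$g(Y_T,z_{T+\cdot})=G(z)+O(\epsilon^3)$. Since $M\gg|\ln\epsilon|$, the claim follows from Lemma
\ref{lem:saddle}.
\end{proof}

Let $\cE(h,\rho')$ be the set of $z$ that satisfy \eqref{eq:close} and $G(z)\ge\epsilon^2$, and
let
\[
\cA(h,\rho)=\Bigl\{z\in\cX:\ \|z-h\|_\cX\le\rho,\ \
\operatorname*{ess\,sup}_{|t|\le T}\|z_t-h_t\|\le\rho,\ \ G(z)\ge-\epsilon^2\Bigr\}.
\]

\begin{proposition}
\label{prop:reduction}
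\mbox{}
\begin{itemize}
\item[(a)] For any radii $\rho(h)>0$ there are $\eta>0$ and a finite set $\cM_0\subset\cM$
such that, for small $\epsilon$,
\[
\frac1{\E\tau}\le C\sum_{h\in\cM_0}\P\bigl(\epsilon O\in\cA(h,\rho(h))\bigr)
+C\e^{-(\bar Z+\eta)/\epsilon^2}.
\]
\item[(b)] If $h\in\cM$ and $\rho'$ is small, then
$\E\tau\le CM/\P(\epsilon O\in\cE(h,\rho'))$ for small $\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose radii $\rho'(h)\le\eta_0/2$ for which Lemma \ref{lem:decide} applies and for which
\eqref{eq:close} implies the first two conditions in the definition of $\cA(h,\rho(h))$ when
$\epsilon$ is small. Apply Lemma \ref{lem:compact} to these radii and put $M'=4(n_*+1)M$. Call
an integer $n$ \emph{exceptional} if the path $\epsilon O_{n+\cdot}$ is not $\eta$-regular on
$[-M',M']$, or violates the second condition in \eqref{eq:close}, or lies in
$\cA(h,\rho(h))$ for some $h\in\cM_0$. The probability $\pi$ of this event does not depend on
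$n$. By (G2) and \eqref{eq:fernique} it is bounded by the right-hand side in (a).

With probability at least $\frac12$, no integer in $[1,1/(4\pi)]$ is exceptional, $\epsilon O$
is quiet on $[0,4M]$, and $Y_0\in\cD_-$. We claim that on this event
$\tau\ge\max\{4M,1/(4\pi)-M'\}$. This is at least $c/\pi$, which proves (a).

Divide the positive loud integers into groups, starting a new group after each gap of length
at least $4M$. Consider a group with first element $n_0\le1/(4\pi)-M'$. Since $n_0$ is not
exceptional, the group has at most $n_*$ elements, and its last element $n_1$ satisfies
$n_1+4M\le n_0+M'$. Assume inductively that $Y_{n_0-2M}\in\cD_-$. Extend $\epsilon O$ from
$[n_0-M',n_0+M']$ to an $\eta$-regular path on $\R$, and apply Lemma \ref{lem:compact} with
$s=n_0-2M$.

In case (b) of that lemma, $U$ avoids $\cD_+$ up to time $n_1+2M$, and $Y_{n_1+2M}\in\cD_-$. In
case (a) the extended path is quiet outside $[n-T,n+T]$, so the whole group lies within
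distance $T+1$ of $n$. As $n$ is not exceptional, we must have
$G(\epsilon O_{n+\cdot})<-\epsilon^2$, and Lemma \ref{lem:decide} gives the same conclusion.
Between groups $Y$ stays in $\cD_-$. This completes the induction and proves the claim.

(b) Take $\rho'$ so small that $B(u^*_-,3\rho')\subset\cD_-$, and fix $R>0$. We first show that,
uniformly in $U_0=u$ with $\|u\|\le R$, the probability that $U$ enters $\cD_+$ before time
$M$ or that $U_M\in B(u^*_-,\rho')$ tends to one.

By (B1) and (H2), the deterministic orbits from this ball approach a compact set uniformly. By
(B2) and compactness, each of them is in a prescribed small neighbourhood of an equilibrium at
some uniformly bounded time $t_u$. With probability tending to one we have
$\|\epsilon O\|\le\sqrt\epsilon$ on $[0,M]$, and $Y$ follows the orbit until $t_u$. If the
equilibrium is $u^*_\pm$ we are done, using \eqref{eq:contract} in the case of $u^*_-$.

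If it is $u^*_0$, put $g=g(Y_{t_u},\epsilon O_{t_u+\cdot})$. Write
$O=O'+\xi\,k^\circ_{\cdot-t_u}/|k^\circ|$ with a standard normal variable $\xi$ independent of
$O'$. Then $g$ is a function of $O'$ plus $\epsilon\xi/|k^\circ|$, so
$\P(|g|\le\epsilon^2)\le C\epsilon$. Cutting off the noise after time $M$ changes $g$ by an
amount whose expected modulus is $O(\e^{-2\kappa M})$. Lemma \ref{lem:saddle} and
\eqref{eq:contract} now give the assertion.

By the Markov property and Lemma \ref{lem:decide}, a solution that starts in $B(0,R)$ enters
$\cD_+$ within time $3M$ with probability at least $\frac12\P(\epsilon O\in\cE(h,\rho'))$.
Finally, (B1) and \eqref{eq:fernique} give $\E_u\|U_{3M}\|\le C+\frac12\|u\|$ for all $u$. For
large $R$, the chain $(U_{3Mn})_{n\ge0}$ started in $B(0,R)$ therefore returns to this ball
after a bounded expected number of steps. This proves (b).
\end{proof}

\section{The General Bound}
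\label{sec:general}

Expand $O=\sum_n\sigma_n\xi_n\varphi_n$ in $\cX$, where the $\varphi_n$ are orthonormal, the
$\xi_n$ are independent standard normal variables and $\sigma_n>0$. Then
$|k|^2=\sum_n\sigma_n^{-2}\langle k,\varphi_n\rangle_\cX^2$ for $k\in\cH$. The eigenvalues of
$Q$ enter through the following estimate.

\begin{lemma}
\label{lem:det}
For all $s>0$ we have $\sum_n\ln(1+s^2\sigma_n^2)\le C\Lambda(s)$.
\end{lemma}

\begin{proof}
The $\sigma_n$ are the non-zero products $\lambda_i\nu_l$, where $\nu_1\ge\nu_2\ge\dots$ are the
singular values of the embedding $H^1(\R)\to L^2(m)$. Divide each interval $[n,n+1]$ into
$\lfloor l\,\e^{-\kappa|n|/2}\rfloor$ equal pieces. This gives at most $Cl$ pieces in total. If
$y$ has mean zero on every piece, then
\[
\int_n^{n+1}y^2\,dm\le Cl^{-2}\int_n^{n+1}(y^2+\dot y^2)\,dt .
\]
This is Poincar\'e's inequality if the interval has at least one piece, and it follows from
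$\e^{-\kappa|n|}<l^{-2}$ otherwise. By the min-max principle $\nu_l\le C/l$. It remains to note
that $\sum_l\ln(1+Cx^2/l^2)\le C'\min\{x,x^2\}$.
\end{proof}

With $S$ as in \eqref{eq:S}, define
$O^\sharp=\sum_n\sigma_n(1+S^2\sigma_n^2)^{1/2}\xi_n\varphi_n$.

\begin{lemma}
\label{lem:dominate}
For $h\in\cM$ there is a constant $C_1$ such that, for all small $\rho$ and $\epsilon$ and all
Borel sets $\Gamma\subset\cA(h,\rho)$,
\[
\P(\epsilon O\in\Gamma)\le\e^{-\bar Z/\epsilon^2+C_1\Phi}\ \P(h+\epsilon O^\sharp\in\Gamma).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(c), $\hat h$ is a bounded linear functional on the closure of $\cH$ in
$\cX$. Let $y$ lie in this closure, with $h+y\in\cA(h,\rho)$. We claim that
\[
-\hat h(y)\le\tfrac12|k|^2+C\|y-k\|_\cX+C\epsilon^2\qquad\text{for all }k\in\cH .
\]
If $|k|>\rho_0$, this holds because $|\hat h(y)|\le C\rho$. If $|k|\le\rho_0$, Lemma
\ref{lem:local}(b) gives $-\hat h(k)\le\frac12|k|^2+C\,G(h+k)_-$. The claim follows, since
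$G(h+k)_-\le\epsilon^2+C\|y-k\|_\cX$.

Now take $y=\epsilon O$ and use $Cx/\epsilon\le\frac12S^2x^2+\frac12C^2\Phi$. On the event
$h+\epsilon O\in\Gamma$ we obtain
\[
-\frac{\hat h(O)}\epsilon\le C\Phi+\inf_{k\in\cH}\Bigl(\frac{|k|^2}2+\frac{S^2}2\|O-k\|_\cX^2\Bigr)
=C\Phi+\frac12\sum_n\frac{S^2\sigma_n^2}{1+S^2\sigma_n^2}\,\xi_n^2 .
\]
The exponential of the last term is the density of the law of $O^\sharp$ with respect to that
of $O$, multiplied by $\prod_n(1+S^2\sigma_n^2)^{1/2}$. This product is at most $\e^{C\Phi}$ by
Lemma \ref{lem:det}. The result follows because, by (G1),
\[
\P(\epsilon O\in\Gamma)=\e^{-\bar Z/\epsilon^2}\,
\E\bigl[\e^{-\hat h(O)/\epsilon};\ h+\epsilon O\in\Gamma\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The lower bound on $\E\tau$ follows from Proposition \ref{prop:reduction}(a) and Lemma
\ref{lem:dominate}.

For the upper bound, Lemma \ref{lem:det} gives
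\[
\E\e^{-S^2\|O\|_\cX^2/2}=\prod_n(1+S^2\sigma_n^2)^{-1/2}\ge\e^{-C\Phi}.
\]
Since $\sqrt\Phi/S=\epsilon\Phi$, there is a $C_2$ with
$\P(\|\epsilon O\|_\cX\le C_2\epsilon^2\Phi)\ge\e^{-C_2\Phi}$. Fix $h\in\cM$ and a small $\rho'$.
Let $\Gamma$ be the symmetric set of all $z$ with
\[
\|z\|_\cX\le C_2\epsilon^2\Phi,\qquad\sup_{|t|\le M}\|z_t\|\le\rho'/2,\qquad
\|z\one_{|t|>M}\|_\cX\le\epsilon^3/2 .
\]
By \eqref{eq:fernique} and $\Phi=o(1/\epsilon)$, we have
$\P(\epsilon O\in\Gamma)\ge\frac12\e^{-C_2\Phi}$. Put $h'=h+C_3\epsilon^2\Phi\,k^*$. If $C_3$ is
large, the Lipschitz continuity of $G$ shows that $h'+\Gamma\subset\cE(h,\rho')$ for small
$\epsilon$. Moreover $\frac12|h'|^2\le\bar Z+C\epsilon^2\Phi$. By (G1),
\[
\P(\epsilon O\in\cE(h,\rho'))\ge\e^{-\bar Z/\epsilon^2-C\Phi}.
\]
As $\ln M=o(\Phi)$, Proposition \ref{prop:reduction}(b) completes the proof.
\end{proof}

\section{Optimal Paths in the Competition Model}
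\label{sec:paths}

From now on we consider \eqref{eq:comp} with $\beta\ge3$. We call $(p,q)=\dot k+k$ the
\emph{forcing} of $k\in\cH$. By (C2),
\[
|k|^2=\int_\R\bigl(\bar p^{\,2}+\bar q^{\,2}+\|Q_0^{-1/2}\tilde p\|^2
+\|Q_0^{-1/2}\tilde q\|^2\bigr)\,dt .
\]
The operator $Q_0^{1/2}$ is the convolution with a function whose $L^2$-norm is
$(\tr Q_0)^{1/2}$. Hence $k$ is continuous in $(t,x)$ and tends to zero uniformly in $x$ as
$|t|\to\infty$, and both of its components satisfy
\begin{equation}
\label{eq:sup}
\sup_{t,x}|k^i_t(x)|\le(\tr Q_0)^{1/2}\,|k| .
\end{equation}
By (C1), $K$ is bounded from $L^1$ to $L^2$ and from $L^2$ to the continuous functions. So for
$h\in\cM$ the path $\phi^h=(a,b)$ is continuous in $(t,x)$, and it converges uniformly in $x$
as $t\to\pm\infty$. We take $T=T(h)$ so large that, in addition to the earlier requirements,
\begin{equation}
\label{eq:T}
a\ge c\ \text{ and }\ b\le-c\quad\text{for }t\le1-T,\qquad\qquad a,b\ge c\quad\text{for }t\ge T .
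\end{equation}

The model preserves the order in which $a$ decreases and $b$ increases. This gives a
convenient way to construct competitors.

\begin{lemma}
\label{lem:compare}
Let $k\in\cH$ have forcing $(p,q)$. Suppose that a locally absolutely continuous path $(a,b)$
connects $u^*_-$ to $u^*_0$ and satisfies
\begin{equation}
\label{eq:ineq}
\dot a\ge-a+1+J*a_+-\beta\,\overline{b_+}+p,\qquad
\dot b\le-b+1+J*b_+-\beta\,\overline{a_+}+q .
\end{equation}
Then $\frac12|k|^2\ge\bar Z$.
\end{lemma}

\begin{proof}
Let $(a',b')$ be the $k$-solution that agrees with $(a,b)$ at time $-n$. Since $J\ge0$,
Gronwall's inequality for $\|(a'-a)_+\|+\|(b-b')_+\|$ shows that $a'\le a$ and $b'\ge b$ at all
later times. By \eqref{eq:contract} these solutions converge to $\phi^k$ as $n\to\infty$.
Therefore $\phi^k$ does not converge to $u^*_-$, and Lemma \ref{lem:cost} applies.
\end{proof}

\begin{proposition}
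\label{prop:slide}
There is a $\beta_0$, depending only on $j$ and $\tr Q_0$, such that the following holds for
$\beta\ge\beta_0$. Let $h\in\cM$ have forcing $(p,q)$ and let $\phi^h=(a,b)$. Then:
\begin{itemize}
\item[(a)] $p$ and $a$ do not depend on $x$;
\item[(b)] the set $\{(t,x):b_t(x)=0\}$ has measure zero;
\item[(c)] there are times $t_1<t_2<t_*$ and a number $q_0$ with $\beta q_0\e^{t_1}>\iota$, such
that $a=0$ on $[t_1,t_2]$, while $b<0$ and $\bar q_t=q_0\e^t$ for $t<t_*$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Jensen's inequality, $(\bar a,b)$ satisfies \eqref{eq:ineq} with forcing $(\bar p,q)$.
Lemma \ref{lem:compare} forces $\tilde p=0$. Then
$\frac d{dt}\|\tilde a\|\le-\iota\|\tilde a\|$ on $\R$, and so $\tilde a=0$.

(b) By \eqref{eq:T}, uniformly small perturbations of $\phi^h$ solve a linear equation for
$t\ge T$. The coordinate $\bar b-\bar a$ grows at rate $\mu$, and the complementary part decays
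in the uniform norm. Suppose that we change the state at time $T$ by a uniformly small amount
$(a^\circ,b^\circ)$, and add small constants $(p^\circ,q^\circ)$ to the forcing on $[T,T+1]$.
The path still converges to $u^*_0$, provided that
\begin{equation}
\label{eq:balance}
\overline{b^\circ}-\overline{a^\circ}+(q^\circ-p^\circ)\int_0^1\e^{-\mu t}dt=0 .
\end{equation}

We first show that $p<0$ almost everywhere on $[-T,T]$. Taking $a^\circ=b^\circ=0$ and
$p^\circ=q^\circ$ gives $\int_T^{T+1}(p+\bar q)\,dt=0$, by optimality. By Lemma
\ref{lem:local}(c), $\int_T^{T+1}(\bar q-p)\,dt=(h,k^*)>0$. Hence $\int_T^{T+1}p\,dt<0$. Let
$\Gamma\subset[-T,T]$ have positive measure and put $\varrho=\one_\Gamma-c\one_{[T,T+1]}$, with
$c>0$ so small that $\cR\varrho\ge0$. For $\delta>0$ the path $(a-\delta\cR\varrho,b)$
satisfies \eqref{eq:ineq} with forcing $(p-\delta\varrho,q)$. So $\int p\varrho\,dt\le0$, and
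therefore $\int_\Gamma p\,dt<0$, as required.

For small $\delta\in\R$, let $b^\delta$ solve the second equation on $[-T,T]$, with $a$
unchanged, with $b^\delta_{-T}=b_{-T}$ and with forcing $q+\delta\one_{[-T,1-T]}$. Then
$b^\delta-b=O(\delta)$ uniformly. Let $\delta>0$. By comparison, $b^\delta\ge b+c\delta$ on
$[1-T,T]$. By comparison and convexity, $b^\delta+b^{-\delta}\ge2b$. In view of \eqref{eq:T} it
follows that
\[
b^\delta_++b^{-\delta}_+-2b_+\ge c\delta\,\one_{\{b=0\}}.
\]
To keep $a$ unchanged, add $\beta(\overline{b^{\pm\delta}_+}-\overline{b_+})$ to $p$ on
$[-T,T]$. To satisfy \eqref{eq:balance}, subtract $g_\pm k^*$ from the control, where
$g_\pm=c'(\overline{b^{\pm\delta}_T}-\overline{b_T})$ with the appropriate $c'>0$. Note that
$g_++g_-\ge0$. Both new paths connect $u^*_-$ to $u^*_0$, so both controls cost at least
$\bar Z$. Adding the two inequalities yields
\begin{align*}
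0&\le\beta\int_{-T}^Tp\;\overline{\bigl(b^\delta_++b^{-\delta}_+-2b_+\bigr)}\,dt
-(g_++g_-)(h,k^*)+O(\delta^2)\\
&\le c\beta\delta\int_{-T}^Tp_t\operatorname{meas}\{x:b_t(x)=0\}\,dt+O(\delta^2).
\end{align*}
Since $p<0$, this proves (b).

(c) Let $t_*$ be the first time at which $\max_xb=0$. The statement is invariant under time
shifts, so we may assume that $t_*=0$. Put $\vartheta(y)=y-jy_+-1$. For $t<0$ the equations
are
\[
p=\dot a+\vartheta(a),\qquad\dot b=-b+1-\beta a_++q .
\]
Add to $a$ a smooth function $\zeta$ of $t$, and add to $q$ a bounded function $\varrho$ of $t$.
Let both be small and compactly supported in $(-\infty,0)$, with
\[
\int\e^t\varrho\,dt=\beta\int\e^t\bigl((a+\zeta)_+-a_+\bigr)\,dt ,
\]
and adjust $p$ accordingly. Then $b$ changes only on a compact subset of $(-\infty,0)$ and
remains negative there. So the cost cannot decrease. Taking $\zeta=0$ shows that
$\bar q_t=q_0\e^t$ for some $q_0\in\R$. Since $\dot a\,\vartheta(a)$ is a total derivative, a
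general $\zeta$ shows that the one-sided first variations of
\[
\int\bigl(\tfrac12\dot a^2+P_t(a)\bigr)\,dt,\qquad
P_t(y)=\tfrac12\vartheta(y)^2+\beta q_0\e^ty_+,
\]
are non-negative. Consequently $\ddot a$ is locally bounded, and almost everywhere it lies
above the left and below the right derivative of $P_t$ at $a$. As $\ddot a=0$ almost everywhere
on $\{a=0\}$, we obtain, for almost all $t<0$,
\begin{equation}
\label{eq:EL}
\ddot a=a-1\ \text{ if }a<0,\qquad
\ddot a=\iota^2a-\iota+\beta q_0\e^t\ \text{ if }a>0,\qquad
\beta q_0\e^t\ge\iota\ \text{ if }a=0 .
\end{equation}

In the rest of the proof the constants depend only on $j$ and $\tr Q_0$. We first bound
$\bar Z$, using a control with $q=0$. Steer $a$ linearly from $1/\iota$ to $0$ in unit time.
During this time $b\le1-\beta/(\iota\e)<0$, and the cost is at most $C$. Then hold $a=0$ by the
forcing $p=-1$ until $b=0$, which takes a time of at most $\ln(\beta/\iota)$. From $(0,0)$ the
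deterministic flow converges to $u^*_0$. By Lemma \ref{lem:cost}, $\bar Z\le C\ln\beta$.

We return to the optimal path. It satisfies
$b_0=1+h^2_0-\beta\int_{-\infty}^0\e^ta_+\,dt$ and $a_0\ge1+h^1_0$. Since $b_0$ vanishes
somewhere, \eqref{eq:sup} gives
\begin{equation}
\label{eq:apriori}
\int_{-\infty}^0\e^ta_+\,dt\le\frac{C\sqrt{\ln\beta}}\beta,\qquad1-a_0\le C\sqrt{\ln\beta}.
\end{equation}
Suppose that a component of $\{t<0:a_t<0\}$ begins at $t_3$. By \eqref{eq:EL} we have
$1-a_t\ge\cosh(t-t_3)$ on it. So it extends up to time $0$, it is the only component, and
$\e^{t_3}\ge c/\sqrt{\ln\beta}$. If there is no such component, put $t_3=0$. In either case
$a\ge0$ on $(-\infty,t_3]$.

Assume that $a>0$ almost everywhere on this half-line. By \eqref{eq:EL}, the function
$a-1/\iota$ then solves $(\partial_t-1)(\partial_t^2-\iota^2)y=0$ there. The solutions of this
equation form a three-dimensional translation-invariant space that contains no non-zero
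constant. Hence $\int_{t_3-1}^{t_3}a\,dt\ge c$. Together with \eqref{eq:apriori} this gives
$\beta\le C\ln\beta$, which is false for $\beta\ge\beta_0$.

So $a$ vanishes on a subset of $(-\infty,t_3)$ of positive measure. By \eqref{eq:EL} there are
zeros $t_1<t_2<t_3$ with $\beta q_0\e^{t_1}>\iota$. Between them $\ddot a>0$ wherever $a>0$, so
$a$ has no positive maximum there. Thus $a=0$ on $[t_1,t_2]$.
\end{proof}

\section{Fluctuations around the Threshold}
\label{sec:fluct}

Let $\beta\ge\beta_0$ and fix $h\in\cM$, with $\phi^h=(a,b)$ as in Proposition
\ref{prop:slide}. Let $I=[t_0,t_0+2l]$ be the middle third of $[t_1,t_2]$. For a path
$z=(z^1,z^2)$ define the seminorm
\[
\|z\|_I=\int_{t_0}^{t_0+l}\int_{\T^d}\bigl|z^1_{t+l}(x)-\e^{-l}z^1_t(x)\bigr|\,dx\,dt
\le C\|z\|_\cX .
\]
We shall cut $\cA(h,\rho)$ into a moderate number of small pieces. On each piece, fluctuations
of the noise around its conditional mean have a cost that is linear in $\|\cdot\|_I$. The
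first lemma evaluates the effect of such a cost, and the second provides the pieces.

\begin{lemma}
\label{lem:L1}
For every $c_1>0$ there is a $c_2>0$ such that
$\E\exp(-c_1\|O\|_I/\epsilon)\le\e^{-c_2\Phi}$.
\end{lemma}

\begin{proof}
The Fourier modes of $O^1$ are independent stationary Ornstein--Uhlenbeck processes with decay
rate $1$ and noise amplitudes $\lambda_i$. Let $O^\flat$ be the stationary field obtained by
raising the decay rates to $(1+S^2\lambda_i^2)^{1/2}$. At temporal frequency $y$, its $i$-th
mode has spectral density
\[
\frac{\lambda_i^2}{1+y^2+S^2\lambda_i^2}\le\min\Bigl\{\frac{\lambda_i^2}{1+y^2},\frac1{S^2}\Bigr\}.
\]
By the first bound and (G3), it suffices to prove the estimate for $O^\flat$. This field is
translation invariant. Each eigenvalue of $Q_0$ occurs twice in $Q$, so its variance at every
point is
\[
\frac14\sum_i\frac{\lambda_i^2}{(1+S^2\lambda_i^2)^{1/2}}\ge\frac{c\Lambda(S)}{S^2}
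=c\,\epsilon^2\Phi^2 .
\]
The variance of $O^\flat_{t+l}(x)-\e^{-l}O^\flat_t(x)$ is at least $(1-\e^{-l})^2$ times as
large. Thus $\E\|O^\flat\|_I\ge c\epsilon\Phi$. By the second bound on the spectral density,
$\|\cdot\|_I$ has Lipschitz constant at most $C/S$ with respect to the Cameron--Martin norm of
$O^\flat$. For $0<\delta\le c_1$, (G2) therefore gives
\[
\E\exp(-c_1\|O^\flat\|_I/\epsilon)\le\E\exp(-\delta\|O^\flat\|_I/\epsilon)
\le\exp(-c\delta\Phi+C\delta^2\Phi).
\]
It remains to choose $\delta$ small.
\end{proof}

\begin{lemma}
\label{lem:cover}
For all $\delta,L>0$ there is an $R$ with the following property. For small $\epsilon$ there
are at most $\e^{\delta\Phi}$ closed balls of radius $R\epsilon\Phi$ in $\cX$ whose union
contains $O^\sharp$ with probability at least $1-\e^{-L\Phi}$.
\end{lemma}

\begin{proof}
Let $\theta\in(0,1)$ and $x_n=(\theta S\sigma_n)^2$. By Lemma \ref{lem:det},
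\[
\sum_n\ln(1+x_n)\le C\Lambda(\theta S)\le C\theta\Phi .
\]
Call $n$ low if $x_n>1$ and high otherwise. There are at most $C\theta\Phi$ low indices, and
the sum of $x_n$ over the high indices is at most $C\theta\Phi$. The $n$-th coordinate of
$O^\sharp$ has standard deviation at most $2\theta^{-2}S^{-1}\max\{x_n,\sqrt{x_n}\}$. Moreover,
\[
\E\exp\Bigl(\frac14\sum_n\min\{x_n,1\}\,\xi_n^2\Bigr)\le\e^{C\Phi}.
\]
So there is an $R_1$ such that $\sum_n\min\{x_n,1\}\xi_n^2\le R_1^2\Phi$ with probability at
least $1-\e^{-L\Phi}$. Put $R_2=2R_1\theta^{-2}\epsilon\Phi$. On this event the high part of
$O^\sharp$ has norm at most $R_2$, and the low part lies in the ellipsoid with semi-axes
$R_2x_n$. By comparing volumes, this ellipsoid is covered by at most
\[
\prod_{n\text{ low}}3x_n\le\prod_n(1+x_n)^2\le\e^{C\theta\Phi}
\]
balls of radius $R_2$. Choose $\theta$ with $C\theta\le\delta$ and put $R=4R_1\theta^{-2}$.
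\end{proof}

The next lemma is deterministic. It shows that leaving the threshold has a linear cost. The
additional activity $\gamma$ will arise from averaging.

\begin{lemma}
\label{lem:linear}
There are $c,\rho_1>0$ with the following property. Let $k\in\cH$ have forcing $(p',q')$ and
satisfy $|k-h|\le\rho_1$. Let $\gamma\ge0$ satisfy $\|\gamma_t\|\le\rho_1$ for almost all $t$.
Let $(a',b')$ connect $u^*_-$ to $u^*_0$ and solve
\begin{equation}
\label{eq:gamma}
\dot a'=-a'+1+J*(a'_++\gamma)-\beta\,\overline{b'_+}+p',\qquad
\dot b'=-b'+1+J*b'_+-\beta\,\overline{(a'_++\gamma)}+q' .
\end{equation}
If $|a'|\le\rho_1$ and $b'<0$ on $[t_1,t_2]\times\T^d$, then
\[
\frac12|k|^2\ge\bar Z+c\int_I\int_{\T^d}(|a'|+2\gamma)\,dx\,dt .
\]
\end{lemma}

\begin{proof}
Let $\delta>0$ be small. Choose a function $\zeta\ge0$ on $[t_1,t_2]$ with
$\|\zeta\|_{C^2}\le\delta$ that vanishes on $I$ and is positive at both endpoints. Let $\rho_1$
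be smaller than both endpoint values. Put
\[
y=\overline{a'},\qquad\Delta=\overline{(a'_++\gamma)}-y_+\ge0 .
\]
On $[t_1,t_2]$ we have $\Delta\le2\delta$ and $\overline{p'}=\dot y+\vartheta(y)-j\Delta$. On
this interval let $\hat y$ be the truncation of $y$ to $[-\zeta,\zeta]$, and put
$\hat p=\dot{\hat y}+\vartheta(\hat y)-j\Delta$. Elsewhere put $\hat y=y$ and
$\hat p=\overline{p'}$. The difference $\omega=y-\hat y$ vanishes at $t_1$ and $t_2$, equals
$y$ on $I$, and satisfies $y_+-\omega_+=\hat y_+$.

We estimate the saving in the first layer. The terms $\dot y\,\vartheta(y)$ and
$\dot{\hat y}\,\vartheta(\hat y)$ have the same integral. Also
$\dot{\hat y}\,\dot\omega=\dot\zeta\,\partial_t|\omega|$ almost everywhere. Hence, integrating
over $[t_1,t_2]$,
\[
\frac12\int\bigl(\overline{p'}^{\,2}-\hat p^2\bigr)\,dt
=\int\Bigl(\frac{\dot\omega^2}2-\ddot\zeta|\omega|
+\frac{\vartheta(y)^2-\vartheta(\hat y)^2}2
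-j\Delta\bigl(\dot\omega+\vartheta(y)-\vartheta(\hat y)\bigr)\Bigr)dt .
\]
On $[-\delta,\delta]$ the derivative of $\vartheta^2/2$ is $-1+O(\delta)$ to the left of zero
and $-\iota+O(\delta)$ to the right. Furthermore
$j\Delta\dot\omega\le\frac12\dot\omega^2+\delta\Delta$. The saving is therefore at least
\begin{equation}
\label{eq:save1}
\int_{t_1}^{t_2}\bigl(\omega_--\iota\omega_+-C\delta(|\omega|+\Delta)\bigr)\,dt .
\end{equation}

In the second layer, the reduced inhibition allows us to lower the forcing afterwards. Let
$I'=[t_2,t_*]$ and define the number $\varrho\ge0$ by
\[
\varrho\int_{I'}\e^t\,dt=\beta\int_{t_1}^{t_2}\e^t(\Delta+\omega_+)\,dt .
\]
Put $\hat q=q'-\varrho\one_{I'}$ and
$\chi=\cR\bigl(\beta(\Delta+\omega_+)\one_{[t_1,t_2]}-\varrho\one_{I'}\bigr)$. Then $\chi\ge0$,
and $\chi$ vanishes outside $[t_1,t_*]$. Substitution shows that $(\hat y,b'+\chi)$ satisfies
\eqref{eq:ineq} with forcing $(\hat p,\hat q)$.

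We have $\varrho=O(\delta)$. Since $|k-h|\le\delta$, we also have
$\int_{I'}\overline{q'}\,dt=q_0\int_{I'}\e^tdt+O(\delta)$. The saving in the second layer is
thus
\begin{equation}
\label{eq:save2}
\varrho\int_{I'}\overline{q'}\,dt-\frac{\varrho^2|I'|}2
\ge\int_{t_1}^{t_2}(\beta q_0\e^t-C\delta)(\Delta+\omega_+)\,dt .
\end{equation}
Because $\beta q_0\e^{t_1}>\iota$, the sum of \eqref{eq:save1} and \eqref{eq:save2} is at least
$c\int_{t_1}^{t_2}(|\omega|+2\Delta)\,dt$ when $\delta$ is small. By Lemma \ref{lem:compare} the
new control still costs at least $\bar Z$. Finally,
$|\omega|+2\Delta=\overline{|a'|}+2\bar\gamma$ on $I$.
\end{proof}

\begin{lemma}
\label{lem:average}
There is a $c_1\in(0,1]$ such that for every $\eta>0$ the following holds if $\rho$ is small
enough. Let $z$ be a random element of $\cA(h,\rho)$ whose mean $k$ lies in $\cH$, and let
$\|z-k\|_\cX\le D$ almost surely. Then
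\[
\tfrac12|k|^2\ge\bar Z+c_1\,\E\|z-k\|_I-\eta D-C\epsilon^2 .
\]
\end{lemma}

\begin{proof}
We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly in $\epsilon$ and in the
law of $z$. Since $\|z-k\|_I\le C\rho$, we may assume that $\frac12|k|^2\le\bar Z+C\rho$. Lemma
\ref{lem:local}(c) then gives
\[
|k-h|^2=|k|^2-|h|^2-2(h,k-h)\le C\rho .
\]
Write $V=V(z)=(a^z,b^z)$. By \eqref{eq:lip},
\[
\|V-\E V\|_\cX\le CD,\qquad
\|V-\phi^h\|_\cX+\operatorname*{ess\,sup}_{|t|\le T}\|V_t-\phi^h_t\|\le C\rho .
\]

\emph{The defect of the averaged equation.} Put
\[
\gamma=\bigl(\E a^z_+-(\E a^z)_+\bigr)\one_{|t|\le T},\qquad d^1=K(\gamma,0),\qquad
d^2=\E\cN_t(V)-\cN_t(\E V)-d^1 .
\]
Then $\gamma\ge0$ and $\|\gamma_t\|\le C\rho$. We claim that $\|d^2\|_{\cX_1}=o(1)D$. Write
\begin{equation}
\label{eq:chi}
b^z_+-(\E b^z)_+=(\one_{\{b>0\}}+\chi)(b^z-\E b^z),
\end{equation}
where $|\chi|\le1$, and $\chi=0$ unless $|b^z-b|+|\E b^z-b|\ge|b|$. By Proposition
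\ref{prop:slide}(b) and Chebyshev's inequality, the set $\{\chi\ne0\}$ has
$m\otimes dx$-measure $o(1)$. By the Cauchy--Schwarz inequality, the term in \eqref{eq:chi}
that contains $\chi$ has norm $o(1)D$ in $L^1(m\otimes dx)$. By \eqref{eq:T}, the same argument
applies to $a^z$ for $|t|>T$.

By \eqref{eq:tube}, the map $\cN_t$ agrees with $KF$ at both $V_t$ and $\E V_t$ outside a set of
times of $m$-measure $o(1)$. On that set we use the global Lipschitz bound and the
Cauchy--Schwarz inequality once more. Since $K$ is bounded from $L^1$ to $L^2$, we find that
\[
\cN_t(V)-\cN_t(\E V)-K\bigl(a^z_+-(\E a^z)_+,0\bigr)\one_{|t|\le T}
\]
is a deterministic linear function of $V-\E V$, up to an error of norm $o(1)D$ in $\cX_1$.
Taking expectations proves the claim.

\emph{Removing the small part of the defect.} Take expectations in \eqref{eq:GV}. By the
uniqueness of its solution, the path $z'=k+\cR(d^1+d^2)$ satisfies $V(z')=\E V$ and
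$G(z')=\E G(z)\ge-\epsilon^2$. Now put
\[
z''=k+\cR d^1,\qquad g=G(z''),\qquad(a',b')=V(z'').
\]
The operator $\cR$ is bounded on $\cX_1$, so
\[
g\ge-\epsilon^2-o(1)D,\qquad\|(a',b')-\E V\|_{\cX_1}=o(1)D .
\]
The path $z''$ is uniformly $o(1)$-close to $h$ and tends to zero as $|t|\to\infty$. Hence
$g=o(1)$. By Lemma \ref{lem:local}(a), the path $(a',b')$ connects $u^*_-$ to $u^*_0$ and solves
\eqref{eq:gamma} with the forcing of $k-gk^*$. Subtracting the equation for $\phi^h$ gives
\[
(a',b')-(a,b)=k-gk^*-h+\cR K\bigl(a'_++\gamma-a_+,\ b'_+-b_+\bigr).
\]
This is $o(1)$ uniformly in $(t,x)$, by \eqref{eq:lip}, \eqref{eq:sup} and the boundedness of
$K$ from $L^2$ to $L^\infty$. Thus Lemma \ref{lem:linear} applies. Since
$|\E a^z|+2\gamma=\E|a^z|$ on $I$, it yields
\[
\tfrac12|k-gk^*|^2\ge\bar Z+c\,\E\int_I\overline{|a^z|}\,dt-o(1)D .
\]
By Lemma \ref{lem:local}(c), the left-hand side is
\[
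\tfrac12|k|^2-g\bigl((h,k^*)+o(1)\bigr)\le\tfrac12|k|^2+C\epsilon^2+o(1)D .
\]

\emph{Returning to the noise.} For $t\in[t_0,t_0+l]$, equation \eqref{eq:GV} gives
\[
z^1_{t+l}-\e^{-l}z^1_t=a^z_{t+l}-\e^{-l}a^z_t
-\int_t^{t+l}\e^{-(t+l-s)}\bigl(1+J*a^z_+-\beta\,\overline{b^z_+}\bigr)_s\,ds .
\]
Subtract the mean of this identity and use \eqref{eq:chi}, recalling that $b<0$ on $I$. We
obtain
\[
\E\|z-k\|_I\le C\,\E\int_I\overline{|a^z|}\,dt+o(1)D .
\]
Combining the last three estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Lemma \ref{lem:bistable} and Theorem \ref{thm:general}. By
Proposition \ref{prop:reduction}(a), the lower bound follows if for each $h\in\cM$ we find
$\rho,c>0$ such that, for small $\epsilon$,
\begin{equation}
\label{eq:goal}
\P(\epsilon O\in\cA(h,\rho))\le\e^{-\bar Z/\epsilon^2-c\Phi}.
\end{equation}

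We choose the constants in the following order. Take $C_1$ from Lemma \ref{lem:dominate},
$c_1$ from Lemma \ref{lem:average} and $c_2$ from Lemma \ref{lem:L1}. Take $R$ from Lemma
\ref{lem:cover} with $\delta=c_2/4$ and $L=C_1+c_2$. Finally, take $\rho$ so small that Lemma
\ref{lem:dominate} applies and that Lemma \ref{lem:average} applies with $\eta=c_2/(8R)$.

By Lemmas \ref{lem:dominate} and \ref{lem:cover}, there are at most $\e^{c_2\Phi/4}$ balls of
radius $R\epsilon^2\Phi$ in $\cX$ such that the part of $\cA(h,\rho)$ outside them has
probability at most $\exp(-\bar Z/\epsilon^2-c_2\Phi)$. Let $\Gamma$ be the intersection of
$\cA(h,\rho)$ with one of these balls, and assume that $\P(\epsilon O\in\Gamma)>0$. Let $z$
have the law of $\epsilon O$ conditioned on $\Gamma$, and let $k=\E z$. Bessel's inequality
for the orthonormal system $(\xi_n)$ shows that $k\in\cH$, and expanding in this system gives
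$\E\hat k(z)=|k|^2$. By Lemma \ref{lem:L1}, (G1) and Jensen's inequality,
\begin{align*}
\e^{-c_2\Phi}\ge\E\e^{-c_1\|O\|_I/\epsilon}
&=\E\exp\Bigl(\frac{\hat k(\epsilon O)-\frac12|k|^2-c_1\|\epsilon O-k\|_I}{\epsilon^2}\Bigr)\\
&\ge\P(\epsilon O\in\Gamma)\,\exp\Bigl(\frac{\frac12|k|^2-c_1\E\|z-k\|_I}{\epsilon^2}\Bigr).
\end{align*}
Lemma \ref{lem:average} with $D=2R\epsilon^2\Phi$ now gives
\[
\P(\epsilon O\in\Gamma)\le C\exp\bigl(-\bar Z/\epsilon^2-\tfrac34c_2\Phi\bigr).
\]
Summing over the balls proves \eqref{eq:goal} with $c=c_2/3$.
\end{proof}

\section{Outlook}
\label{sec:outlook}

Within the class of bistable fields with Lipschitz gain, Theorems \ref{thm:general} and
\ref{thm:main} identify $\Phi$ as the optimal order of the error in
$\ln\E\tau\approx\bar Z/\epsilon^2$. The effect cannot be seen by linearizing at the equilibria,
because it is created in the middle of the transition. Several questions remain open, and the
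comments on them below are heuristic.

The first is whether $(\ln\E\tau-\bar Z/\epsilon^2)/\Phi$ converges. In Example
\ref{ex:planar}, a displacement $y$ of the sliding layer costs $y_-+(\beta q_0\e^t-1)y_+$ per
unit time. We therefore expect the coefficient of $\epsilon^{-2/3}$ to be the integral, over
the sliding interval, of the lowest eigenvalue of $-\frac12\partial_y^2$ plus this potential.
That eigenvalue can be expressed through Airy functions.
\medskip

The second concerns smooth gains. The proof suggests that the sliding layer stays within a
distance of order $\epsilon^2\Phi$ of the threshold. If the corner of the gain is rounded on a
small scale, the stretched exponential should remain visible as long as $\epsilon^2\Phi$ is
much larger than that scale. A law of the form \eqref{eq:kramers} could then set in only at
smaller noise levels. This crossover may matter when switching data are fitted by
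\eqref{eq:kramers}.
\medskip

Finally, we used the global form of the inhibition to show that a whole layer slides at once.
For general kernels the optimal path should stay at the threshold on the contact set of an
obstacle-type problem in space and time. It would be interesting to know for which networks
this set has positive measure.

\appendix
\section{Dynamics near the Saddle}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
We use the Lyapunov--Perron method; see \cite{Henry} for the method and for the standard
properties of local unstable manifolds. Write
$\cN_0(u^*_0+x)=u^*_0+(A_0+1)x+n(x)$, where $n(0)=0$ and the Lipschitz constant $\ell$ of $n$
tends to zero with $r$. Then $x=X-u^*_0$ has to solve
\[
\dot x=A_0x+\Xi-g\,Q\psi\one_{[0,1]},\qquad\Xi=(A_0+1)z+n(x+z).
\]
First regard $\Xi\in L^1(\R_+,\e^{-\kappa t}dt;H)$ as given. Then $x$ belongs to this space if
and only if
\[
g\,\langle\psi,Q\psi\rangle\int_0^1\e^{-\mu s}ds
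=\langle\psi,x_0\rangle+\int_0^\infty\e^{-\mu s}\langle\psi,\Xi_s\rangle\,ds .
\]
This determines $g$, because $\langle\psi,Q\psi\rangle>0$ by (B3). Integrating the stable part
of $x$ forward from $0$ and the unstable part backward from $\infty$ gives
\[
\e^{-3\kappa t}|g|+\|x_t\|\le C\e^{-3\kappa t}\|x_0\|
+C\int_0^\infty\e^{-3\kappa|t-s|}\|\Xi_s\|\,ds,
\]
with $C$ independent of $r$. For small $\ell$, the contraction principle yields a unique
solution of the nonlinear problem. Since
$\e^{-3\kappa|\cdot|}*\e^{-2\kappa|\cdot|}\le C\e^{-2\kappa|\cdot|}$, the asserted Lipschitz
bound is preserved by the iteration. If $(g,X)$ solves the problem for $z$, then
$(g+\delta,X-\delta k^\circ)$ solves it for $z+\delta k^\circ$.

Now let $\|y-u^*_0\|\le\eta_1$ and $\sup\|z\|\le\eta_1$. Comparison with the constant solution
$u^*_0$ gives $|g|+\sup\|X-u^*_0\|\le C\eta_1$. As long as $U$ stays in $B(u^*_0,r)$, the
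difference $\Delta=Y-X$ satisfies
\[
\dot\Delta=A_0\Delta+g\,Q\psi\one_{[0,1]}+O(\ell\|\Delta\|),\qquad\Delta_0=0 .
\]
If $g=0$, then $\Delta=0$. Otherwise
$\Delta_1=g\bigl(\int_0^1\e^{sA_0}Q\psi\,ds+O(\ell)\bigr)$. Let $\Pi$ be the stable spectral
projection, and let $\|\cdot\|_*$ be an equivalent Hilbert norm on its range in which $A_0$ is
dissipative. Then $\langle\psi,\Delta_1\rangle$ has the sign of $g$ and modulus at least
$c|g|$, and $\Delta_1$ lies in the cone
\[
\{x:\ \|\Pi x\|_*\le C_0|\langle\psi,x\rangle|\},
\]
where $c$ and $C_0$ do not depend on $r$. For small $\ell$ this cone is forward invariant after
time $1$, and inside it $|\langle\psi,\Delta\rangle|$ grows at a rate of at least $\mu/2$.

Fix $r_1\ll r$ and then $\eta_1\ll r_1$. Within time $C(1+|\ln|g||)$, and before $U$ leaves
$B(u_0^*,r)$, the path $\Delta$ reaches the section $\Sigma$ of the cone on which
$\langle\psi,x\rangle=r_1\operatorname{sgn}g$. At that moment $Y$ is within $C\eta_1$ of
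$u^*_0+\Sigma$.

While they are near $u^*_0$, the deterministic orbits from $u^*_0+\Sigma$ stay in the same half
of the cone and are attracted by the local unstable manifold. If $r_1$ is small, they therefore
follow the corresponding branch as closely as we wish. They enter a prescribed neighbourhood
of $u^*_+$ if $g>0$, or of $u^*_-$ if $g<0$, within a uniformly bounded time. The branch that
leads to $u^*_-$ has positive distance from $\cD_+$. For small $\eta_1$, Gronwall's inequality
on this bounded time interval transfers these conclusions to $Y$ and $U$.
\end{proof}

\end{document}
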